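# Global Convergence in Area-Monotone Games, and Why It Stops There

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous gradient descent on a strongly monotone game shrinks lengths. We ask what remains of global convergence when it shrinks only areas, or only volumes. Call a game *area-monotone* if the two smallest eigenvalues of its symmetrized Jacobian have a nonnegative sum. Such a game can be nonconvex-nonconcave, have many isolated equilibria, and violate every weak Minty condition. We prove that gradient descent with weight decay and a constraint penalty solves every Lipschitz area-monotone Variational Inequality in a number of steps that is polynomial in $1/\epsilon$ and independent of the dimension. With three eigenvalues in place of two, every randomized algorithm needs exponentially many queries to reach constant accuracy. The positive result rests on an exact form of *Crossing-the-Curl*: crossing the curl accumulated along a trajectory turns a strongly area-monotone map into a gradient. We also settle the two tests that Gemp and Mahadevan applied to GAN training. Quasimonotonicity alone guarantees efficient global convergence, whereas an everywhere Hurwitz Jacobian permits cycles in three dimensions.

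## 1 Introduction

A gradient flow cannot travel in a loop, because it would return to its starting point at a lower height. Players who descend different losses have no common height, and they often do travel in loops. Loops can be excluded for another reason. Span a closed trajectory with a soap film of least area, and let the dynamics carry the film. Its rim stays in place, so its area cannot decrease. Dynamics that shrink all areas therefore have no closed trajectories. This classical argument gives no bound on the time to convergence. We show that such dynamics do have a common height, and we construct it from the curl.

Generative Adversarial Networks (GANs) [11] made global convergence in games a central question in machine learning. Gemp and Mahadevan [10] approached it through Variational Inequalities (VIs). They tested training algorithms for generalized monotonicity and for Hurwitz Jacobians, and they introduced a skew-symmetric preconditioner, *Crossing-the-Curl*. Up to scaling, it turned two planar subsystems of the Linear-Quadratic GAN (LQ-GAN) into gradient flows.

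Their work raises two general questions. When does a skew-symmetric correction turn a game into an optimization problem? How far can monotonicity be weakened before efficient global convergence becomes impossible?

Our contributions are the following (all proofs are in the appendix):

- An exact form of *Crossing-the-Curl* that produces a potential for every smooth strongly area-monotone game (Theorem 1).
- Our main result, a sharp boundary: area-monotone VIs are solvable in dimension-free polynomial time, while volume-monotone VIs require exponentially many queries (Theorems 2 and 3).
- An $\mathcal O(1/\sqrt k)$ rate for quasimonotone VIs that have no Minty solution (Theorem 4).
- An analytic map on $\mathbb R^3$ with everywhere Hurwitz Jacobian and a periodic orbit (Theorem 5).

## 2 Games and Generative Adversarial Networks

In a differentiable game, player $i$ controls $x^{(i)}$ and has loss $f^{(i)}$. The *map* $F$ of the game stacks the gradients $\nabla_{x^{(i)}}f^{(i)}$, and $J$ denotes its Jacobian. A GAN with objective $\min_\theta\max_\phi V$ has $F=[\nabla_\theta V;-\nabla_\phi V]$. Every smooth $F:\mathbb R^n\to\mathbb R^n$ is the map of a game with $n$ scalar players.

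Stability analyses of GAN training are mostly local [20, 22]. Global analyses usually rely on the form of a particular generator and discriminator [8, 10, 17]. We study conditions on $J$ alone.

## 3 Theories of Global Convergence

### 3.1 Variational Inequalities

Let $\mathcal X\subset\mathbb R^n$ be closed and convex, with projection $P_{\mathcal X}$ and normal cones $N_{\mathcal X}$. We assume that $0\in\mathcal X$ and that $\mathcal X$ lies in the ball of radius $R$ about $0$. A point $x\in\mathcal X$ is an *$\epsilon$-solution* of VI$(F,\mathcal X)$ if
$$\|F(x)+\xi\|\le\epsilon\quad\text{for some }\xi\in N_{\mathcal X}(x).$$
This implies $\langle F(x),y-x\rangle\ge-2R\epsilon$ for all $y\in\mathcal X$.

A *Minty solution* is a point $x^*\in\mathcal X$ with $\langle F(x),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. Continuous monotone and pseudomonotone maps have one. The *weak Minty* condition relaxes the right-hand side to $-\rho\|F(x)\|^2$ [7]. Convergence proofs under these conditions track the distance to $x^*$.

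The weakest property considered in [10] is *quasimonotonicity*:
$$\max\{\langle F(x),x-y\rangle,\ \langle F(y),y-x\rangle\}\ge0\quad\text{for all }x,y\in\mathcal X.\tag{1}$$

**Table 1.** Known query bounds for $L$-Lipschitz maps, with $\Lambda=LR/\epsilon$.

| Monotone | Pseudomonotone or Minty | Unrestricted |
|---|---|---|
| $\mathcal O(\Lambda)$ [15] | $\mathcal O(\Lambda^2)$ [6] | exponential in $n$ [13] |

### 3.2 Hurwitz Jacobians

As in [10], $J$ is *Hurwitz* if its eigenvalues have positive real parts. At an equilibrium this implies local stability of $\dot x=-F(x)$. Markus and Yamabe [19] conjectured that it implies global stability if it holds everywhere. The conjecture is true in the plane. It fails in $\mathbb R^3$ through an unbounded orbit [5], and in $\mathbb R^4$ through a periodic one [3]. Gasull [9] asks whether a periodic orbit is possible in $\mathbb R^3$.

## 4 Area-Monotone Games

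**Definition.** A Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ is *$\mu$-strongly $m$-trace monotone* if
$$\operatorname{tr}(\Pi J(x))\ge m\mu$$
for almost every $x$ and every orthogonal projector $\Pi$ of rank $m$. We omit "$\mu$-strongly" when $\mu=0$.

Equivalently, the $m$ smallest eigenvalues of $(J+J^\top)/2$ have mean at least $\mu$. The classes grow with $m$. The case $m=1$ is ordinary monotonicity. We call $m=2$ *area-monotone* and $m=3$ *volume-monotone*. None of these conditions restricts the *curl*
$$\Omega=J^\top-J.$$

In a zero-sum game, area-monotonicity allows one direction of wrong-signed curvature at each point, provided every other eigenvalue compensates for it. This direction, and the player who owns it, may vary with the point.

**Many equilibria.** The game $V(\theta,\phi)=\cos(\theta+\phi)+\cos(\theta-\phi)$ has $\operatorname{tr}J=0$, so it is area-monotone. It is nonconvex-nonconcave and has infinitely many nondegenerate equilibria. Near such an equilibrium $x'\ne x^*$, the map takes all small values. The weak Minty inequality therefore fails for every $x^*$ and every $\rho$.

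**Learning a variance.** The variance subsystem of the LQ-GAN, $F(w_2,a)=(a^2-\sigma^2,-2w_2a)$, is neither quasimonotone nor Hurwitz [10]. On $a>0$, the rescaled map $F/a$ has zero Jacobian trace, so it satisfies the area condition.

## 5 Crossing the Accumulated Curl

The combination of gradient descent and *Crossing-the-Curl* in [10] is $(I+\eta\Omega)F$. We replace $\eta\Omega$ by all the curl that a trajectory will encounter. Let $\varphi_t$ be the flow of $\dot x=-F(x)$, let $\Phi_t=D\varphi_t$, and set
$$\Omega_t(x)=\Phi_t(x)^\top\,\Omega(\varphi_t(x))\,\Phi_t(x),\qquad \Theta(x)=\int_0^\infty\Omega_t(x)\,dt.\tag{2}$$

**Theorem 1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be smooth and Lipschitz. Suppose $\|\Omega_t(x)\|\le g(t)$ for all $x$ and $t\ge0$, where $K=\int_0^\infty g<\infty$. Then $\Theta$ is skew-symmetric, $\|\Theta\|\le K$, and there is a $C^1$ function $U$ with*
$$(I+\Theta)F=\nabla U.\tag{3}$$
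*If $F$ is $\mu$-strongly area-monotone with $\mu>0$, and $\|\Omega\|\le\delta$, then the hypothesis holds with $K=\delta/(2\mu)$.*

See Appendix A.1. Since $\Theta F$ is orthogonal to $F$,
$$\langle\nabla U,F\rangle=\|F\|^2,\qquad\|F\|\le\|\nabla U\|\le(1+K)\|F\|.$$
Thus $-F$ is a descent direction for $U$, with a uniform margin in the angle. An algorithm never needs to compute $\Theta$ or $U$.

**Proposition 1.** *Let $F$ be $L$-Lipschitz. Suppose that $F$ satisfies the hypothesis of Theorem 1, or that it is $\mu$-strongly area-monotone, possibly nonsmooth, with $\|\Omega\|\le\delta$ and $K=\delta/(2\mu)$. Put $B=1+K$ and let*
$$x_{k+1}=x_k-\eta\,(F(x_k)+e_k),\qquad0<\eta\le\frac1{4BL},$$
*with arbitrary errors $e_k$. Then*
$$\frac1T\sum_{k<T}\|F(x_k)\|^2\le\frac{4B\,\|x_T-x_0\|}{\eta T}\max_{[x_0,x_T]}\|F\|+\frac{6B^2}{T}\sum_{k<T}\|e_k\|^2.\tag{4}$$

See Appendix A.2. The bound holds for each realization of the errors, so it also covers minibatch gradients.

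### 5.1 Discussion & Relation to Other Methods

Truncating the integral in (2) at time $\eta$ gives $(I+\eta\Omega)F+\mathcal O(\eta^2)$. *Crossing-the-Curl*, found independently as Symplectic Gradient Adjustment [2], is therefore the first term of an exact construction. The proof shows that the truncated map has curl exactly $\Omega_\eta$.

Theorem 1 also covers all smooth Lipschitz gradient maps, with $K=0$. It covers any such map, gradient or not, whose flow shrinks areas by a factor $Ce^{-\mu t}$. It is thus enough for strong area-monotonicity to hold after an unknown smooth bi-Lipschitz change of coordinates.

The area condition is classical in dynamical systems. It appears in Hartman and Olech [12], Smith [24] and Muldowney [21], and is now studied as *2-contraction* [25]. Smith, and Li and Muldowney [18], proved under such conditions that bounded trajectories converge to equilibria. Their arguments exclude closed orbits and then invoke the closing lemma, which gives no rate. Decompositions resembling (3) were proposed by Ao and constructed for linear systems in [16]. To our knowledge, formula (2), the rate (4) and the complexity boundary below are new.

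## 6 Analysis of the Full Hierarchy

### 6.1 Areas Suffice and Volumes Do Not

**Theorem 2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz and area-monotone, with $\|F(0)\|\le LR$, and let $0<\epsilon\le LR$. Set*
$$\mu=\frac{\epsilon}{8R},\qquad M=\frac{20L^2R}{\epsilon},\qquad\eta=\frac1{8M(1+L/\mu)}.$$
*Starting from $x_0=0$, run*
$$x_{k+1}=x_k-\eta\big[F(x_k)+\mu x_k+M(x_k-P_{\mathcal X}x_k)\big].\tag{5}$$
*Within $C(LR/\epsilon)^5$ steps, where $C$ is an absolute constant, the bracket has norm at most $\epsilon/2$. At that step, $P_{\mathcal X}x_k$ is an $\epsilon$-solution.*

See Appendix A.3. The bound on $F(0)$ can be arranged by enlarging $L$. When $\mathcal X$ is a product, each player can run (5) using only its own gradient.

For the lower bound, a *local query* at $x$ returns the germ of $F$ at $x$. This includes all derivatives, so the bound applies to *Crossing-the-Curl*, consensus optimization and Newton's method.

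**Theorem 3.** *There are absolute constants $L,\epsilon,c>0$ with the following property. Let $n$ be sufficiently large, and let $\mathcal X\subset\mathbb R^n$ be the ball of radius $R=32$. For every randomized algorithm making at most $e^{cn}$ local queries, there is a smooth, $L$-Lipschitz, $\frac13$-strongly volume-monotone map, with a zero in $\mathcal X$, on which the algorithm finds an $\epsilon$-solution with probability at most $e^{-cn}$.*

See Appendix A.4. Together, the two theorems show that **for a fixed integer $m\ge1$, $m$-trace monotone VIs have polynomial query complexity if and only if $m\le2$.**

As in the lower bounds for Brouwer fixed points [13, 23], we hide the solution at the end of a long path. The new step is to do this while shrinking all three-dimensional volumes. We confine the difficult dynamics to a two-dimensional sheet. Every three-dimensional subspace then contains a direction normal to the sheet, and we arrange enough contraction in those directions.

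### 6.2 Quasimonotonicity Suffices

Quasimonotone maps need not have a Minty solution (Appendix A.5 gives an example). The convergence results we know for them, such as [26], assume one, as does the polynomial-time algorithm of [1]. The assumption can be removed.

We use extragradient [14] with a fixed stride $r=\epsilon/(6L)$ and a maximal step size $\bar\eta=1/(5L)$. Start at any $x_0\in\mathcal X$ and repeat:

1. Let $y=P_{\mathcal X}(x_k-\bar\eta F(x_k))$. If $\|y-x_k\|\le r$, return $y$.
2. Otherwise choose $\eta_k\in(0,\bar\eta)$ so that $y_k=P_{\mathcal X}(x_k-\eta_kF(x_k))$ satisfies $\|y_k-x_k\|=r$.
3. Set $x_{k+1}=P_{\mathcal X}(x_k-\eta_kF(y_k))$.

Such an $\eta_k$ exists by continuity, and finding it takes no further evaluations of $F$.

**Theorem 4.** *If $F$ is quasimonotone and $L$-Lipschitz on $\mathcal X$, and $\mathcal X$ has diameter $D$, then this method returns an $\epsilon$-solution after at most $75(LD/\epsilon)^2$ full iterations.*

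See Appendix A.5. The proof compares the trajectory with a delayed copy of itself. Comparing trajectories after a change of time goes back to Borg [4] and to [12].

### 6.3 Hurwitz Jacobians Do Not Suffice

A planar Hurwitz matrix has positive trace, so in the plane the Hurwitz test implies the area condition. With one more variable it no longer excludes cycles.

**Theorem 5.** *There is an analytic, globally Lipschitz map $F:\mathbb R^3\to\mathbb R^3$ with everywhere Hurwitz Jacobian and a unique zero, such that $\dot x=-F(x)$ has a nonconstant periodic orbit. An open set of trajectories stays bounded and away from the zero. There is also a zero-sum game on $\mathbb R^3\times\mathbb R^3$ with everywhere Hurwitz Jacobian whose gradient flow fails to converge from an open set.*

See Appendix A.6. This answers the question in [9]; we know of no earlier example.

**Table 2.** Summary of our results.

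| Condition | Global guarantee |
|---|---|
| Quasimonotone | $\mathcal O(\Lambda^2)$ queries |
| Area-monotone | $\mathcal O(\Lambda^5)$ queries |
| Volume-monotone | exponentially many queries are necessary |
| Hurwitz everywhere | gradient flow can cycle in $\mathbb R^3$ |

## 7 Conclusion

Efficient global convergence extends exactly one level beyond monotonicity in the trace hierarchy. At that level, after weight decay is added, the accumulated curl supplies a potential that gradient descent decreases.

The guarantees concern first-order equilibria, and we do not claim that the exponent in Theorem 2 is optimal. The full LQ-GAN is not area-monotone, and deep GANs should not be expected to be. Our hard instances are general-sum, so the complexity of volume-monotone zero-sum games remains open.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. Preprint, 2025.

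[2] D. Balduzzi et al. The mechanics of $n$-player differentiable games. ICML, 2018.

[3] J. Bernat, J. Llibre. Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3. *Dynam. Contin. Discrete Impuls. Systems*, 1996.

[4] G. Borg. A condition for the existence of orbitally stable solutions of dynamical systems. *Kungl. Tekn. Högsk. Handl.*, 1960.

[5] A. Cima, A. van den Essen, A. Gasull, E. Hubbers, F. Mañosas. A polynomial counterexample to the Markus–Yamabe conjecture. *Adv. Math.*, 1997.

[6] C. Dang, G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.*, 2015.

[7] J. Diakonikolas, C. Daskalakis, M. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS, 2021.

[8] S. Feizi, F. Farnia, T. Ginart, D. Tse. Understanding GANs: the LQG setting. arXiv:1710.10793.

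[9] A. Gasull. Some open problems in low dimensional dynamical systems. *SeMA Journal*, 2021.

[10] I. Gemp, S. Mahadevan. Global convergence to the equilibrium of GANs using variational inequalities. arXiv:1808.01531.

[11] I. Goodfellow et al. Generative adversarial nets. NIPS, 2014.

[12] P. Hartman, C. Olech. On global asymptotic stability of solutions of differential equations. *Trans. Amer. Math. Soc.*, 1962.

[13] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[14] G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.

[15] D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. arXiv:2205.05653.

[16] C. Kwon, P. Ao, D. Thouless. Structure of stochastic dynamics near fixed points. *PNAS*, 2005.

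[17] Q. Lei, J. Lee, A. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. arXiv:1910.07030.

[18] M. Li, J. Muldowney. On R. A. Smith's autonomous convergence theorem. *Rocky Mountain J. Math.*, 1995.

[19] L. Markus, H. Yamabe. Global stability criteria for differential systems. *Osaka Math. J.*, 1960.

[20] L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? ICML, 2018.

[21] J. Muldowney. Compound matrices and ordinary differential equations. *Rocky Mountain J. Math.*, 1990.

[22] V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. NIPS, 2017.

[23] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

[24] R. A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proc. Roy. Soc. Edinburgh A*, 1986.

[25] C. Wu, I. Kanevskiy, M. Margaliot. $k$-contraction: theory and applications. *Automatica*, 2022.

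[26] M. Ye, Y. He. A double projection method for solving variational inequalities without monotonicity. *Comput. Optim. Appl.*, 2015.

## A Appendix

### A.1 The Accumulated Curl Yields a Gradient (Theorem 1)

We have $\partial_t\Phi_t=-J(\varphi_t)\Phi_t$. Also $F(\varphi_t(x))=\Phi_t(x)F(x)$, because both sides solve the same linear initial value problem.

Define $A_t(x)=\Phi_t(x)^\top F(\varphi_t(x))$. With $J$ and $\Omega$ evaluated at $\varphi_t(x)$,
$$\begin{aligned}\partial_tA_t&=-\Phi_t^\top(J^\top+J)F(\varphi_t)\\&=-2\Phi_t^\top J^\top F(\varphi_t)+\Phi_t^\top\Omega\,F(\varphi_t)\\&=-\nabla\|F\circ\varphi_t\|^2+\Omega_tF(x).\end{aligned}$$
Since $A_0=F$, integration gives
$$\Big(I+\int_0^t\Omega_s\,ds\Big)F=A_t+\nabla\int_0^t\|F\circ\varphi_s\|^2\,ds.\tag{6}$$

Next,
$$DA_t=\Phi_t^\top J\Phi_t+\sum_iF_i(\varphi_t)\,\nabla^2\varphi_t^i.$$
The last sum is symmetric, so $DA_t^\top-DA_t=\Omega_t$. By Stokes' theorem, the circulation of (6) around a triangle $\Delta$ is at most $g(t)\operatorname{area}(\Delta)$ in absolute value.

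Let $t\to\infty$ along a sequence on which $g(t)\to0$. The left side of (6) converges locally uniformly to $(I+\Theta)F$. This limit is continuous and has zero circulation around every triangle, so it is the gradient of a $C^1$ function. Skew-symmetry of $\Theta$ and the bound $\|\Theta\|\le K$ follow from (2).

For the last assertion, take orthonormal vectors $u,v$ and put $Y_t=\Phi_t[u\ \ v]$. The columns of $Y_t$ span a parallelogram of area $a_t=\sqrt{\det Y_t^\top Y_t}$. Let $\Pi_t$ be the orthogonal projector onto their span. Then
$$\dot a_t/a_t=\operatorname{tr}\big((Y_t^\top Y_t)^{-1}Y_t^\top\dot Y_t\big)=-\operatorname{tr}(\Pi_tJ)\le-2\mu.$$
Since $\Omega$ is skew-symmetric, $|u^\top\Omega_tv|\le\delta a_t\le\delta e^{-2\mu t}$. We may therefore take $g(t)=\delta e^{-2\mu t}$. ∎

### A.2 Descent on the Potential (Proposition 1)

First assume the hypothesis of Theorem 1. Write $v_k=F(x_k)+e_k$. At any $y\in[x_k,x_{k+1}]$ we have $F(y)=v_k+r$ with $\|r\|\le\|e_k\|+\eta L\|v_k\|$. By (3) and skew-symmetry,
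$$\begin{aligned}\langle\nabla U(y),v_k\rangle&=\|v_k\|^2+\langle(I+\Theta(y))r,v_k\rangle\\&\ge\tfrac34\|v_k\|^2-B\|e_k\|\|v_k\|\\&\ge\tfrac12\|v_k\|^2-B^2\|e_k\|^2\\&\ge\tfrac14\|F(x_k)\|^2-\tfrac32B^2\|e_k\|^2.\end{aligned}$$
Integrating along each step and summing gives
$$\frac\eta4\sum_{k<T}\|F(x_k)\|^2\le U(x_0)-U(x_T)+\frac{3\eta B^2}2\sum_{k<T}\|e_k\|^2.$$
Now use $\|\nabla U\|\le B\|F\|$ on the segment $[x_0,x_T]$ to obtain (4).

If $F$ is strongly area-monotone but nonsmooth, let $F^\tau$ be its convolution with a smooth probability density supported in the ball of radius $\tau$. The conditions involving $L$, $\mu$ and $\delta$ are convex in $J$, so $F^\tau$ satisfies them. The same iterates form a run for $F^\tau$ with errors $e_k+F(x_k)-F^\tau(x_k)$. Apply (4) to $F^\tau$ and let $\tau\to0$, using $\|F-F^\tau\|_\infty\le L\tau$. ∎

### A.3 Solving Area-Monotone VIs (Theorem 2)

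Let $G$ be the bracket in (5). The map $I-P_{\mathcal X}$ is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}(\cdot,\mathcal X)^2$. Its Jacobian is symmetric and positive semidefinite almost everywhere. Hence $G$ is $2M$-Lipschitz and $\mu$-strongly area-monotone, and its curl has norm at most $2L$. Proposition 1 applies with $B=1+L/\mu\le9LR/\epsilon$.

Consider the convex set
$$\mathcal X'=\{x:\operatorname{dist}(x,\mathcal X)\le5LR/M\},\qquad 5LR/M=\epsilon/(4L)\le R.$$
On $\mathcal X'$ we have $\|x\|\le2R$, $\|F(x)+\mu x\|\le5LR$ and $\|G(x)\|\le10LR$. If $x_k\in\mathcal X'$, then
$$\|x_{k+1}-P_{\mathcal X}x_k\|\le(1-\eta M)\frac{5LR}M+5\eta LR=\frac{5LR}M.$$
All iterates therefore lie in $\mathcal X'$, and (4) yields
$$\min_{k<T}\|G(x_k)\|^2\le\frac{640B^2MLR^2}{T}=\mathcal O\Big(\frac{(LR)^5}{\epsilon^3T}\Big).$$
This is at most $\epsilon^2/4$ once $T\ge C(LR/\epsilon)^5$.

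At such an iterate $x$, put $y=P_{\mathcal X}x$ and $\xi=M(x-y)\in N_{\mathcal X}(y)$. Then
$$\|F(y)+\xi\|\le\|G(x)\|+\mu\|x\|+L\|x-y\|\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4=\epsilon.\qquad∎$$

### A.4 Volume-Monotone VIs Are Hard (Theorem 3)

In this subsection $c$ and $C$ denote positive absolute constants, which may change from line to line. They depend neither on $n$ nor on the integer path length $N\ge6$.

Let $e_0,e_1$ be orthonormal. Let $u_4,\dots,u_{N+1}$ be unit vectors orthogonal to both, with
$$|\langle u_i,u_j\rangle|\le1/20\qquad(i\ne j).\tag{7}$$

**Step 1: a hidden sheet.** Fix the following smooth functions on $\mathbb R$:

- $\kappa$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $\ell$ is nondecreasing, with $\ell(t)=t$ for $t\le4$ and $\ell(t)=5$ for $t\ge6$.
- $\psi$ takes values in $[0,1]$, vanishes outside $(-2,2)$, has $\psi'>0$ on $(-2,0)$, and is at least $1/2$ on $[-1/2,1/2]$.

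On $Q=[-1,1]\times[-1,N]$, define
$$\Gamma(t)=\ell(t)e_1+\sum_{j\ge4}\psi(t-j)u_j,$$
$$X(s,t)=(s+2\kappa(t))\,e_0+\big(1+(s+1)\kappa(t-1)\big)\Gamma(t).$$
For $t\le2$, the sheet $X(Q)$ lies in the plane of $e_0$ and $e_1$. For $t\ge2$, it is a piece of a cone: $X=(s+2)(e_0+\Gamma(t))$.

**Lemma 1.** *The sheet has the following properties.*

1. *$\|X\|\le30$ and $\|DX\|,\|D^2X\|\le C$.*
2. *$\|X(p)-X(p')\|\ge c\min\{1,\|p-p'\|\}$ for all $p,p'\in Q$.*
3. *$X=DX\,b$ for a smooth planar field $b$ that vanishes only at $(0,0)$. This field does not depend on the $u_j$, and it equals $(s+2,0)$ for $t\ge2$.*

*Proof.* At most four of the $u_j$ occur at any point, which gives (1).

The difference in (2) involves at most eight of the $u_j$. By (7), their Gram matrix has eigenvalues in $[1/2,3/2]$. It is thus enough to prove (2) when the $u_j$ are orthonormal.

For $t\le1$, the first two coordinates of $X$ are $(s+2\kappa(t),t)$. For $1\le t\le2$, they are $\big(s+2,\ t(1+(s+1)\kappa(t-1))\big)$. So $X$ is an injective immersion on $t\le2$. For $t>2$, the first coordinate determines $s$. The last nonzero $u_j$-coordinate is $(s+2)\psi(t-j)$ with $t-j\in(-2,-1]$. It determines $t$ and has positive $t$-derivative. Hence $X$ is an injective immersion everywhere.

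If $|t-t'|\ge6$, some $u_j$-coordinate is at least $1/2$ at one point and zero at the other. For $t\ge6$, the shift $t\mapsto t+1$ only relabels the $u_j$. Up to such shifts, the pairs with $|t-t'|\le6$ range over a fixed compact set. This proves (2) uniformly in $N$.

Part (3) follows from the planar and conical descriptions of $X$. ∎

**Step 2: moving the zero to the far end.** Identify $\mathbb R^2$ with $\mathbb C$. The U-shaped set
$$O=\{(s,t)\in Q:\ |s|>1/4\ \text{ or }\ t<-1/4\}$$
is simply connected, and $b\ne0$ on it. Hence $b=e^\zeta$ on $O$ for a smooth function $\zeta$. On each arm of $O$, $\zeta$ is independent of $t$ for $t\ge2$.

Choose a smooth cutoff $\omega$ supported in $O$, independent of $t$ for $t\ge0$, and equal to $1$ where $|s|\ge1/2$ or $t\le-1/2$. Put $z=e^{\omega\zeta}$, with $z=1$ outside $O$. Then $|z|\ge c$, and $z$ and $Dz$ are bounded. Define the tangent field
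$$W=\kappa(N-1-t)\,DX\,(z-b).$$
It is supported in $Q_1=[-\frac12,\frac12]\times[-\frac12,N-1]$, and $\|W\|,\|DW\|\le C$. By Lemma 1,
$$\|X+W\|=\|DX\,z\|\ge c\qquad\text{for }t\le N-2.\tag{8}$$

Also fix a cutoff $0\le\chi\le1$ that equals $1$ on $Q_1$ and is supported in $Q_2=[-\frac34,\frac34]\times[-\frac34,N-\frac12]$. Choose it with $\|\nabla\chi\|\le C$, and independent of $N$ on $t\le N-1$.

**Step 3: extension to $\mathbb R^n$.** For a small absolute constant $d_2<1/40$, let
$$\mathcal N=\{x:\operatorname{dist}(x,X(Q_2))<2d_2\}.$$
Fix $x\in\mathcal N$. By Lemma 1, all minimizers of $p\mapsto\frac12\|x-X(p)\|^2$ over $Q$ lie in one disc of radius $Cd_2$ in the interior of $Q$. On that disc the Hessian is $DX^\top DX+\mathcal O(d_2)$, which is positive definite. The minimizer $p=p(x)$ is therefore unique and smooth, with
$$Dp=\big(DX^\top DX-\langle x-X,D^2X\rangle\big)^{-1}DX^\top.$$

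Write $x=X(p)+d\nu$, where $d\ge0$ and $\nu$ is a unit normal. Let $\Pi_T$ be the orthogonal projector onto the tangent plane. The formula for $Dp$ gives $\|Dp\|\le C$ and $\|D(X\circ p)-\Pi_T\|\le Cd$.

For profiles $\beta$ and $h\ge0$ chosen below, define
$$F(x)=x+\beta(d)W(p)+\chi(p)h(d)\nu\quad\text{on }\mathcal N,\tag{9}$$
and $F(x)=x$ elsewhere. For $d>0$, put $\Pi_\perp=I-\Pi_T-\nu\nu^\top$. Since $\nabla d=\nu$, differentiation gives
$$J=I+\beta D(W\circ p)+\beta'W\nu^\top+\chi h'\nu\nu^\top+\chi\frac hd\Pi_\perp+E,\tag{10}$$
where
$$E=h\,\nu\,\nabla(\chi\circ p)^\top-\chi\frac hd\big(D(X\circ p)-\Pi_T\big).$$
Fix an absolute constant $A\ge1$, independent of the profiles, such that
$$\|W\|\le A,\qquad3\|D(W\circ p)\|\le A,\qquad3\|E\|\le Ah.$$

We now choose the profiles. For $\gamma>0$, $d_1=\gamma/A$ and $0<\tau<d_1$, set
$$h(d)=2\gamma\Big(\arctan\frac d\tau+\arctan\frac d{d_1}\Big)\kappa\Big(2-\frac{2d}{d_2}\Big),\qquad\beta(d)=\kappa\Big(\frac{\log(d_1/d)}{\log(d_1/\tau)}\Big).$$
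First fix $\gamma$ so small that $d_1\le d_2/2$ and, for every $\tau$,
$$0\le Ah\le1,\qquad h'\ge-1.\tag{11}$$
Then fix $\tau$ so small that $|\beta'(d)|\le\gamma/(Ad)$.

On $(0,d_1]$, the second arctangent contributes at least $A$ to both $h'$ and $h/d$. For $d\ge\tau$ in that interval, the first contributes at least $\gamma/d$ to $h/d$. Since $\beta'=0$ for $d\le\tau$, we obtain
$$h'\ge A,\qquad h/d\ge A+A|\beta'|\qquad(0<d\le d_1).\tag{12}$$

Near $d=0$, $\beta$ is constant and $h(d)/d$ is a smooth function of $d^2$. The modification in (9) is compactly supported in $\mathcal N$. Thus $F$ is smooth, and it equals the identity for $\|x\|\ge31$. By (10), its Lipschitz constant is absolute. By Brouwer's theorem, it has a zero in $\mathcal X$.

**Step 4: volume-monotonicity.** Let $\Pi$ be an orthogonal projector of rank three, and put $q=\operatorname{tr}(\Pi\Pi_\perp)\ge0$. The projector $I-\Pi_\perp$ also has rank three. Hence the positive semidefinite matrix
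$$(I-\Pi_\perp)(I-\Pi)(I-\Pi_\perp)$$
has trace $q$, and so norm at most $q$. The vectors $\nu$ and $W$ are orthogonal and lie in the range of $I-\Pi_\perp$. It follows that
$$\nu^\top\Pi\nu\ge1-q,\qquad|\nu^\top\Pi W|\le Aq.$$

If $d\le d_1$ and $p\in Q_1$, then $\chi=1$, and (10)–(12) give
$$\operatorname{tr}(\Pi J)\ge3-A-A|\beta'|q+A(1-q)+(A+A|\beta'|)q-1=2.$$
Otherwise, the terms of (10) containing $W$ vanish, and (11) gives $\operatorname{tr}(\Pi J)\ge3-1-1=1$. Continuity covers $d=0$, and $J=I$ outside $\mathcal N$. So $F$ is $\frac13$-strongly volume-monotone.

**Step 5: location of the solutions.** Outside $\mathcal N$ we have $\|F(x)\|=\|x\|\ge2d_2$, because $X(0,0)=0$. Inside $\mathcal N$, both $X(p)$ and $W(p)$ are tangent. The normal component of $F$ therefore has length $d+\chi h\ge d$. If $d\le\tau$, the tangential component is $X+W$.

By (8), there is an absolute $\epsilon\in(0,1)$ such that
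$$\|F(x)\|\le\epsilon\quad\Longrightarrow\quad\|x-X(s,t)\|\le\tau\ \text{ for some }(s,t)\in Q\text{ with }t>N-2.\tag{13}$$
On $\partial\mathcal X$ we have $F(x)=x$, so no boundary point is an $\epsilon$-solution. Hence every $\epsilon$-solution satisfies $\|F(x)\|\le\epsilon$.

**Step 6: counting queries.** Write $F^{(N)}$ for the map constructed with length $N$. If $t\ge4$ and $i$ is an integer nearest to $t$, then (7) gives
$$\langle X(s,t),u_i\rangle\ge\tfrac12-\tfrac3{20}=0.35.$$
Let $6\le N'\le N$, and suppose that
$$\langle x,u_i\rangle<1/4\qquad\text{for all }N'-2\le i\le N.\tag{14}$$
Then $x$ is at distance more than $0.1$ from the part of the sheet with $t\ge N'-2$. The constructions of lengths $N'$ and $N$ agree on the remaining part. So $F^{(N')}=F^{(N)}$ near $x$, and by (13), $x$ is not an $\epsilon$-solution for $F^{(N)}$. Both conclusions also hold if $\|x\|>31$.

Consider an algorithm with queries $x_1,\dots,x_{T-1}$ and output $x_T$. Set $N_k=4k+2$ and $N=N_T$. Draw the $u_j$ independently and uniformly from the unit sphere of $\{e_0,e_1\}^\perp$.

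Simulate the algorithm by answering query $k$ with $F^{(N_k)}$. If the vectors needed for that map violate (7), answer with the identity map. In this simulation, $x_k$ depends only on the algorithm's randomness and on the $u_j$ with $j\le4k-1$. It is thus independent of every $u_i$ with $i\ge N_k-2$.

For a fixed unit vector $v$ and $a>0$, the spherical cap bound gives $\Pr(\langle v,u_i\rangle\ge a)\le e^{-(n-2)a^2/2}$. By a union bound, both of the following hold with probability at least $1-CT^2e^{-cn}$:

- Condition (7) holds.
- Each $x_k$ either has norm greater than $31$ or satisfies (14) with $N'=N_k$.

On this event, the simulation is the true run on $F^{(N)}$, and its output is not an $\epsilon$-solution. Conditioning on (7) and averaging gives a fixed instance with success probability at most $2CT^2e^{-cn}$. Theorem 3 follows after decreasing $c$. ∎

### A.5 Quasimonotone VIs (Theorem 4)

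**An example without a Minty solution.** In $\mathbb C$, let $a_j=e^{2\pi ij/3}$ and $v_j=(i-\frac1{10})a_j$ for $j=0,1,2$. Put $F(x)=\sum_j\beta(x-a_j)v_j$, where $\beta\ge0$ is a smooth bump with $\beta(0)=1$ and small support.

Condition (1) is immediate if one value vanishes or if both points lie in the same bump. For different bumps, it follows from $\langle v_j,a_j-a_{j-1}\rangle>0$. However, $\sum_j\langle F(a_j),a_j-x^*\rangle=-3/10$ for every $x^*$. So no convex set containing the $a_j$ has a Minty solution.

**Proof of Theorem 4.** Suppose the method returns $y$ at step $k$. Then $\xi=(x_k-y)/\bar\eta-F(x_k)$ belongs to $N_{\mathcal X}(y)$, and
$$\|F(y)+\xi\|\le(L+1/\bar\eta)\,r=\epsilon.$$

Now suppose that $T$ full iterations are completed, and put $\theta=\bar\eta L=1/5$. Projections are nonexpansive, so
$$\|x_{k+1}-y_k\|\le\theta r,\qquad\|x_{k+1}-x_k\|\le(1+\theta)r.$$
Let $z\in\mathcal X$ satisfy $\langle F(y_k),y_k-z\rangle\ge0$. The optimality conditions of the two projections give the usual extragradient estimate
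$$\begin{aligned}\|x_k-z\|^2-\|x_{k+1}-z\|^2&\ge r^2+\|x_{k+1}-y_k\|^2-2\theta r\|x_{k+1}-y_k\|\\&\ge(1-\theta^2)r^2.\end{aligned}\tag{15}$$

Take any $k,l<T$. By (1), after possibly exchanging them, (15) holds with $z=y_l$. The left side of (15) is affine in $z$, with gradient $2(x_{k+1}-x_k)$. Replacing $y_l$ by $x_{l+1}$ therefore changes it by at most $2\theta(1+\theta)r^2$. This gives
$$\|x_k-x_{l+1}\|^2\ge\|x_{k+1}-x_{l+1}\|^2+\tfrac{12}{25}r^2.$$

Thus, in any pair of indices from $\{1,\dots,T\}$, one index can be lowered by one so that the squared distance between the two iterates grows by at least $\frac{12}{25}r^2$. Start from $(T,T)$ and repeat until an index reaches zero. This takes at least $T$ moves, so $\frac{12}{25}r^2T\le D^2$. Hence $T\le75(LD/\epsilon)^2$. ∎

### A.6 A Hurwitz Map with a Cycle (Theorem 5)

The construction adds a rapid oscillation, as in convex integration. For $a\in\mathbb R^3$, let
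$$H(a)=\begin{bmatrix}a_1&-1&0\\a_2&0&-1\\a_3&0&0\end{bmatrix},\qquad\det(\lambda I+H(a))=\lambda^3+a_1\lambda^2+a_2\lambda+a_3.$$
By the Routh–Hurwitz criterion, $H(a)$ is Hurwitz if $a_1,a_3>0$ and $a_1a_2>a_3$. Define
$$S(s)=\big(\tfrac12\sin s,\ \tfrac12\sin s,\ \sin s+\tfrac1{16}\sin2s\big),\qquad a(s)=(1,1,1)+S'(s).$$
Then $a_1=a_2=1+\frac12\cos s$ and $a_3=a_1a_2-\frac18\ge\frac18$. The matrices $H(a(s))$ therefore form a compact set of Hurwitz matrices.

Their mean $H_0=H(1,1,1)$ has eigenvalues $1$ and $\pm i$. Choose linear coordinates $(\zeta,w)\in\mathbb C\times\mathbb R$ in which $-H_0$ acts as $(\zeta,w)\mapsto(i\zeta,-w)$. Set
$$F(x)=H_0x+\frac1NS(Nx_1)+\alpha\,\frac{|\zeta|^2+w^2-1}{|\zeta|^2+w^2+1}\,x.$$
This map is analytic, $F(0)=0$, and $J=H(a(Nx_1))+\mathcal O(\alpha)$ uniformly in $x$ and $N$. Fix $\alpha\in(0,1/2)$ so small that all these Jacobians lie in a compact set of Hurwitz matrices. Then $J$ and $J^{-1}$ are bounded. By Hadamard's global inverse theorem, the zero is unique.

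Consider the solid torus
$$\mathcal T=\{\tfrac12\le|\zeta|\le2,\ |w|\le\tfrac12\}.$$
Without the term $S(Nx_1)/N$, the field $-F$ points strictly into $\mathcal T$ on each face, and $\arg\zeta$ increases at rate one. The omitted term is uniformly $\mathcal O(1/N)$. For large $N$, therefore, $\mathcal T$ is forward invariant and $\arg\zeta$ increases on it at rate at least $1/2$.

The first-return map of the rectangle $\mathcal T\cap\{\arg\zeta=0\}$ is then a continuous self-map. By Brouwer's theorem it has a fixed point, which lies on a nonconstant periodic orbit. All trajectories starting in $\mathcal T$ remain there.

Finally, let $V(\theta,\phi)=\frac12\langle\theta-\phi,F(\theta+\phi)\rangle$. In the coordinates $u=\theta+\phi$ and $v=\theta-\phi$, simultaneous gradient flow is
$$\dot u=-F(u),\qquad\dot v=-J(u)^\top v.$$
The Jacobian of this game is similar to a block triangular matrix with diagonal blocks $J(u)$ and $J(u)^\top$, so it is Hurwitz everywhere. No trajectory with $u(0)\in\mathcal T$ converges. ∎
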